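# Implicit Regularization in the Worst Case: Gradient Descent from Every Incoherent Point for Phase Retrieval, Matrix Completion, and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Chi and Chen proved that, in three estimation problems, spectrally initialized gradient descent never leaves a *region of incoherence and contraction* (RIC). Their argument follows one trajectory and relies on statistical independence. We ask what happens from the worst point of that region.

The three problems give three different answers. At nearly linear sample size and up to logarithmic factors, the worst trajectory meets curvature $1$ in matrix completion, $n^{1/3}$ in phase retrieval, and $n$ in blind deconvolution. For phase retrieval with $m\le n^{3/2}$ measurements, we identify the critical step size as $m^{2/3}/n$. Below it, gradient descent converges from the whole RIC, because it keeps the *sixth* empirical moment of its iterates bounded. Above it, some trajectory from the RIC goes to infinity. We deduce that spectrally initialized gradient descent with a nearly constant step needs $n^{3/2}$ samples to recover all incoherent signals. It can also be made to diverge by a relative perturbation of the data of order $\sqrt{m\log n}/n$, and this order is sharp. Finally, at nearly linear sample size, a quadratic step-size warm-up lowers the worst-case iteration count from $n$ to $n^{1/3}$.

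## 1 Introduction

### 1.1 Gradient descent and incoherence

Suppose we wish to recover a unit vector $x^\star\in\mathbb R^n$ from the measurements $y_j=(a_j^\top x^\star)^2$, where $a_1,\dots,a_m$ are i.i.d. $\mathcal N(0,I_n)$. Wirtinger flow [2] applies gradient descent to the squared loss:
$$f(x)=\frac1{4m}\sum_{j=1}^m\big[(a_j^\top x)^2-y_j\big]^2,\qquad x^{t+1}=x^t-\eta_t\nabla f(x^t). \tag{1}$$
Its *spectral initialization* is the leading unit eigenvector of $m^{-1}\sum_jy_ja_ja_j^\top$ multiplied by $\sqrt{\lambda/3}$, where $\lambda$ is the leading eigenvalue. We always take the sign closer to the signal.

When $m$ is nearly linear in $n$, the Hessian has norm nearly $n$ at some points of a small ball around $x^\star$. The analysis in [2] therefore uses steps of order $1/n$. Ma, Wang, Chi and Chen [1] observed that the Hessian has norm $O(\log n)$ on the RIC
$$\mathcal R=\Big\{x:\ \|x-x^\star\|\le\delta,\quad \max_j|a_j^\top(x-x^\star)|\le C_0\sqrt{\log n}\Big\}. \tag{2}$$
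They then showed that the iterates stay in such a region, and called this *implicit regularization*.

**Fact 1** ([1, Theorem 1 and Section 6]). *Let $x^\star$ be fixed, let $m\ge Cn\log n$, and let $\eta_t\equiv c_1/\log n$ for a small constant $c_1$. With probability $1-O(mn^{-5})$, the spectrally initialized iterates converge linearly and obey $\max_j|a_j^\top(x^t-x^\star)|\le c_2\sqrt{\log n}$ for all $t$.*

The same paper proves parallel results for matrix completion and blind deconvolution, all by a leave-one-out argument.

### 1.2 A property of the region, or of one trajectory?

The leave-one-out argument needs the signal, the noise and the starting point to depend very little on any single sample. Explicit regularization has no such requirement. Truncated Wirtinger flow [3], for example, works for all signals at once and tolerates arbitrary small bounded noise.

Figure 3(b) of [1] depicts a gradient step that leaves the RIC, as a possibility that generic theory cannot exclude. This suggests a question that, to our knowledge, has not been studied.

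> *Can gradient descent actually leave the RIC? If so, how far does it go, and which step sizes are safe from every point of the region?*

### 1.3 This paper

Call $\max_j|a_j^\top x|$ the *coherence* of $x$, and $\|\nabla^2f(x)\|$ the *curvature*. In matrix completion, coherence means $\sqrt n$ times the largest row norm. Table 1 shows that the three problems of [1] separate once the starting point may depend on the design.

**Table 1.** Peak values along the trajectory at nearly linear sample size, up to logarithmic factors. The last two columns refer to gradient flow. The blind deconvolution entries are lower bounds, and equal the largest values possible at points of bounded norm.

| | Spectral start [1]: coherence and curvature | Worst start in the RIC: coherence | Worst start in the RIC: curvature |
|---|---|---|---|
| Matrix completion | $1$ | $1$ | $1$ |
| Phase retrieval | $1$ | $n^{1/6}$ | $n^{1/3}$ |
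| Blind deconvolution | $1$ | $n^{1/2}$ | $n$ |

For phase retrieval we obtain matching convergence and divergence results for sample sizes up to $n^2$.

**Table 2.** Largest admissible constant step size in phase retrieval, up to logarithmic factors.

| Guarantee | Step size | Source |
|---|---|---|
| Fixed signal, spectral start | $1$ | [1] |
| Fixed signal, every start in the RIC | $\min\{1,\,m^{2/3}/n\}$ | Theorem 1 |
| Every incoherent signal, spectral start | $\min\{1,\,m^2/n^3\}$ | Theorem 2 |

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
$$\ell=\log n,\quad \gamma=\sqrt{n/m},\quad \varepsilon=\ell^{3/2}\gamma,\quad \Lambda=1+\frac n{m^{2/3}},\quad \Gamma=\min\Big\{m^{1/6},\frac n{\sqrt m}\Big\}.$$
For $\zeta\in\mathbb R^m$, let $|\zeta|_p=(m^{-1}\sum_j|\zeta_j|^p)^{1/p}$. Let $A$ be the matrix with rows $a_j^\top$, and put $N_p(x)=|Ax|_p$. Thus $N_\infty$ is the coherence.

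The constants $c,C>0$ may change from line to line and depend only on parameters declared to be fixed. We take $n$ sufficiently large. "With high probability" means with probability $1-O(n^{-2})$.

## 2 Leaving the RIC: a case study

This section is a heuristic guide and is not used in the proofs. Consider the gradient flow of (1), and track $s=a_1^\top(x-x^\star)$. When $|s|$ is large,
$$\dot s\approx \Phi-s-\frac nm s^3 .$$
The cubic term comes from the first sample, and the linear term is the mean effect of the others. The forcing $\Phi$ is the fluctuation of the other $m-1$ gradients, tested against $a_1$.

This fluctuation has norm about $\gamma$. If $x$ is independent of $a_1$, then $|\Phi|\approx\gamma$. But $x$ can be chosen so that the fluctuation points along $a_1$, although $x-x^\star$ is orthogonal to $a_1$ and incoherent with all other sensing vectors. Then $|\Phi|\approx\gamma\sqrt n=n/\sqrt m$.

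The equilibrium is now at $|s|\approx\Gamma$, where the curvature is $1+(n/m)s^2\approx\Lambda$. The cubic term is a restoring force that needs no independence, but it takes effect only at the level $m^{1/6}$.

## 3 Main results

### 3.1 Phase retrieval

Throughout this subsection, $n\ell^{10}\le m\le n^2$. The unit vector $x^\star$ and the constants $\delta\in(0,1/200]$ and $C_0>0$ in (2) are fixed.

**Theorem 1 (every start in the RIC).** *With high probability, the following hold.*

*(a) If $\eta_t\equiv\eta\le c/(\Lambda\ell^2)$, then for every $x^0\in\mathcal R$ and all $t\ge0$,*
$$\|x^t-x^\star\|\le(1-\eta)^t\|x^0-x^\star\|,\qquad N_6(x^t)\le C\ell,$$
$$N_\infty(x^t)\le C\Gamma\ell^{3/2},\qquad \|\nabla^2f(x^t)\|\le C\Lambda\ell^2 .$$
*The last three bounds also hold along gradient flow.*

*(b) There is an $x^0\in\mathcal R$ from which $\|x^t\|\to\infty$ for every constant step size with $C\ell^{3/2}m^{2/3}/n\le\eta\le1/10$.*

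*(c) There is a gradient flow trajectory with $x(0)\in\mathcal R$ such that*
$$\sup_tN_\infty(x(t))\ge c\Gamma\ell^{-7},\qquad \sup_t\|\nabla^2f(x(t))\|\ge c\Lambda\ell^{-14}.$$

In the remarks that follow we ignore logarithmic factors.

- **What is regularized.** The sixth moment stays bounded on every trajectory. For $m\le n^{3/2}$, no higher moment does, by (c) and the inequality $N_p\ge m^{-1/p}N_\infty$.
- **Two sample-size thresholds.** Constant steps become safe at $m=n^{3/2}$, while incoherence is preserved only at $m=n^2$. The worst coherence first *increases* with $m$, and peaks at $n^{1/4}$.
- **The cost of omitting regularization.** Since $\|\nabla^2f(x^\star)\|\le7$, a constant step $\eta$ asymptotically needs order $1/\eta$ iterations per digit of accuracy. The best constant step for the whole RIC therefore needs $\Lambda$ iterations per digit, against $O(1)$ with truncation [3].

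We next keep the spectral initialization and let the signal depend on the design. A signal aligned with some $a_j$ has large curvature at the solution itself. We exclude such signals by restricting to
$$\mathcal S=\{z:\ \|z\|=1,\ N_\infty(z)\le6\sqrt\ell\}.$$

**Theorem 2 (every incoherent signal).** *Run (1) on the data $y_j=(a_j^\top z)^2$, with spectral initialization and constant step size $\eta$. With high probability, the following hold.*

*(a) If $\eta\le c/(\Lambda\ell)^3$, then $\|x^t-z\|\le C\varepsilon(1-\eta)^t$ for all $z\in\mathcal S$ and all $t$.*

*(b) There is a $z\in\mathcal S$ for which $\|x^t\|\to\infty$ whenever $C\ell^4m^2/n^3\le\eta\le1$.*

At nearly linear sample size, the step $1/n$ of [2] is thus the correct constant step for a uniform guarantee. A schedule fixed in advance does polynomially better.

**Theorem 3 (warm-up).** *With high probability, the following holds for all $z\in\mathcal S$ and all $1\le R\le1/(200\varepsilon)$. Let $C_1$ be a large constant, and set*
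$$L=C_1R^2\Lambda\ell^2,\qquad \eta_t=\frac1L\min\Big\{1,\frac{t+1}L\Big\}^2 .$$
*Then from every $x^0$ with $\|x^0-z\|\le R\varepsilon$, we have $\|x^t-z\|\le e^{1-t/L}\|x^0-z\|$.*

The spectral initialization qualifies with $R=O(1)$, so warm-up reduces the iteration count from $\Lambda^3$ to $\Lambda$. For $m=n\,\mathrm{polylog}(n)$, taking $R=1/(200\varepsilon)$ gives $n^{1/3}\mathrm{polylog}(n)$ iterations from the *entire* ball of radius $1/200$. No incoherence of $x^0$ is needed.

Our last phase retrieval result concerns exactly the algorithm of Fact 1.

**Theorem 4 (perturbed data).** *Assume in addition that $m\le n^2/\ell^2$. Fix $c_1$ as in Fact 1, and let $\sigma_*=\sqrt{m\ell}/n$. Run the algorithm of Fact 1, including its initialization, on the data $(1+\xi_j)(a_j^\top x^\star)^2$. With high probability, the following hold.*

*(a) For every $\xi$ with $\|\xi\|_\infty\le c\sigma_*$, we have $\|x^t-x^\star\|\le C\varepsilon(1-\eta)^t+C\|\xi\|_\infty$.*

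*(b) For some $\xi$ with $\|\xi\|_\infty\le C\sigma_*$, we have $\|x^t\|\to\infty$.*

At nearly linear sample size, changing each measurement by a fraction of about $n^{-1/2}$ is enough to cause divergence.

### 3.2 Low-rank matrix completion

Let $M^\star=X^\star X^{\star\top}$ with $X^\star\in\mathbb R^{n\times r}$. Assume that $M^\star$ has rank $r$, that its nonzero eigenvalues lie in $[\sigma_{\min},1]$, and that $\|X^\star\|_{2,\infty}^2\le\mu r/n$. Here $\|\cdot\|_{2,\infty}$ is the largest row norm, and $\mu,r,\sigma_{\min}$ are fixed.

The symmetric set $\Omega$ contains each pair $i\le j$ independently with probability $p$. Put
$$f(X)=\frac1{4p}\sum_{(i,j)\in\Omega}(XX^\top-M^\star)_{ij}^2,\qquad \operatorname{dist}(X)=\min_{O^\top O=I_r}\|X-X^\star O\|_F .$$

**Theorem 5.** *Let $np\ge\ell^3$ and $\eta\le c/\ell$. With high probability, for every $X^0$ with $\operatorname{dist}(X^0)\le c$ and $\|X^0\|_{2,\infty}^2\le4\mu r/n$, gradient descent obeys*
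$$\operatorname{dist}(X^t)\le\Big(1-\frac{\eta\sigma_{\min}}4\Big)^t\operatorname{dist}(X^0),\qquad \|X^t\|_{2,\infty}^2\le\frac{C\ell}n,\qquad\|\nabla^2f(X^t)\|\le C\ell .$$

These starting points include the RIC of [1, Section 7.1]. In matrix completion, then, implicit regularization needs no independence between the start and the samples.

### 3.3 Blind deconvolution

Let $b_1^{\mathsf H},\dots,b_m^{\mathsf H}$ be the rows of the first $n$ columns of the unitary $m\times m$ DFT matrix. Let $a_j\in\mathbb C^n$ be i.i.d. standard complex Gaussian. Fix unit vectors $h^\star,x^\star$ with $\sqrt m\,|b_j^{\mathsf H}h^\star|\le\mu$ for a fixed $\mu$. Write $z=(h,x)$ and
$$f(z)=\frac12\sum_{j=1}^m\big|b_j^{\mathsf H}(hx^{\mathsf H}-h^\star x^{\star\mathsf H})a_j\big|^2 .$$
Derivatives are taken over $\mathbb R^{4n}$. The RIC of [1, Section 8.1] is given by conditions of the form
$$\|z-z^\star\|\le c\ell^{-2},\qquad \max_j|a_j^{\mathsf H}(x-x^\star)|\le c\ell^{-3/2},\qquad\max_j\sqrt m\,|b_j^{\mathsf H}h|\le C\mu\ell^2 .$$

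**Theorem 6.** *Let $n\ell^{10}\le m\le n^{5/4}$ and $\theta=\gamma/\ell^2$. With high probability, there is a point $z^0=(h^\star,x^0)$ in the RIC, with $\|x^0\|=1$, whose gradient flow satisfies*
$$\|z(\theta)-z^\star\|\le C\theta,\qquad |a_1^{\mathsf H}x(\theta)|\ge\frac{c\gamma^3}{\ell^4}\sqrt n,\qquad \|\nabla^2f(z(\theta))\|\ge\frac{c\gamma^8}{\ell^8}\,n .$$

- **Complete loss of incoherence.** Every point of bounded norm has coherence $O(\sqrt n)$ and curvature $O(n)$. For $m=n\,\mathrm{polylog}(n)$, the flow attains both up to logarithmic factors.
- **Scaled gradients.** The algorithm of [1] divides the two gradient blocks by $\|x\|^2$ and $\|h\|^2$. The flow conserves $\|h\|^2-\|x\|^2$, so from our starting point this scaling only reparametrizes time.

## 4 Related work

- *Phase retrieval.* The closest work is [1]. Its method was extended in [4] to random starts independent of the data. The guarantee in [2] covers a whole ball with step $O(1/n)$, and the experiments there use an increasing step size. Truncation [3] or a different loss [5] allows constant steps. Global convergence without an iteration bound is proved in [6]. We know of no earlier convergence result on the whole RIC with steps polynomially larger than the Hessian bound on the ball permits, and of no earlier divergence result from inside the RIC.
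- *Matrix completion.* The regularity inequality used in Section 7 is standard for incoherent matrices [7, 8, 9], where incoherence is enforced by a penalty or a projection. Analyses without such devices [1, 10, 11] use leave-one-out sequences from particular initializations. Theorem 5 concerns uniformity in the start, and does not attempt to optimize the sample size.
- *Blind deconvolution.* A penalized method is analyzed in [12]. Leave-one-out analyses appear in [1, 13].

Bounding curvature by the gradient norm is the idea behind generalized smoothness [14, 15, 16]. In particular, [15] shows that (1) is generalized smooth with exponent $2/3$, and [16] exploits the monotonicity of the gradient norm. The benefit of warm-up under a related condition is studied in [17]. Here we find the sharp dependence on $n$ and $m$, which for general $m$ also requires a comparison with the population gradient. Growth of curvature along gradient descent was documented empirically in [18].

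We borrow two tools. One is the restricted eigenvalue bound of [19], which we apply to the transposed design. The other is the Hölder argument behind Boyd's power method [20], which we use in Lemma 5.

## 5 A general recipe for worst-case trajectories

Leave-one-out sequences are unavailable when the start depends arbitrarily on the design. We proceed as follows.

> **Step 1.** Bound the curvature by a quantity that the dynamics can control.
>
> **Step 2.** Construct a reference path that is incoherent by design.
>
> **Step 3.** Compare the true trajectory with the reference path.

For matrix completion, a direct estimate replaces Steps 2 and 3. The bad starting points in the other two problems are built from the following direction.

Let the $a_j$ be real or complex standard Gaussian vectors, and let
$$H=\frac1m\sum_{j\ge2}\omega_ja_ja_j^{\mathsf H}.$$
Here $\omega_j=(a_j^\top x^\star)^2$ in phase retrieval, and $\omega_j=m|b_j^{\mathsf H}h^\star|^2$ in blind deconvolution. Let $e$ be the normalized component of $a_1$ orthogonal to $x^\star$. Let $P$ be the orthogonal projection onto $\{x^\star,e\}^\perp$, and define
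$$v=PHe/\|PHe\| .$$

**Lemma 1 (a hidden direction).** *Let $n\ell^{10}\le m\le n^2$. With high probability, $\|H\|\le C$ and*
$$a_1^{\mathsf H}v=0,\qquad e^{\mathsf H}Hv\ge c\gamma,\qquad \max_{j\ge2}\big(|a_j^{\mathsf H}v|+|a_j^{\mathsf H}Hv|\big)\le C\sqrt\ell .$$

A displacement along $v$ is thus incoherent, but the gradient it produces is correlated with $a_1$. All lemmas are proved in Appendix A.

## 6 Analysis for phase retrieval

### 6.1 Step 1: local geometry beyond the RIC

Call $x$ *flat* if $\|x\|\le2$ and $N_\infty(x)\le B\sqrt\ell$, where $B=10+C_0+c_2$. Flat points form a convex set. Put
$$Y(x)=\frac1m\sum_j(a_j^\top x)^2a_ja_j^\top,\qquad \bar Y(x)=\|x\|^2I+2xx^\top .$$
For a signal $z$, we have $\nabla f(x)=[Y(x)-Y(z)]x$ and $\nabla^2f(x)=3Y(x)-Y(z)$. The population loss $F$ obeys the same formulas with $\bar Y$ in place of $Y$. Let $\varphi=\nabla f-\nabla F$.

**Lemma 2.** *With high probability, the following hold.*

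*(a) We have $N_\infty(x^\star)\le5\sqrt\ell$ and $n/2\le\|a_j\|^2\le2n$ for all $j$. For all $x$ and $p\in\{3,4,6\}$,*
$$\|x\|/2\le N_2(x)\le2\|x\|,\qquad N_p(x)\le C(1+\sqrt n\,m^{-1/p})\|x\| .$$

*(b) For all $\zeta\in\mathbb R^m$,*
$$\tfrac14\gamma|\zeta|_2-9\sqrt{\log m}\,|\zeta|_1\le\|m^{-1}A^\top\zeta\|\le2|\zeta|_2 .$$

*(c) If $\|x\|\le2$, then $Y(x)\succeq\bar Y(x)-C\varepsilon I$. If $x$ is flat, then $\|Y(x)-\bar Y(x)\|\le C\varepsilon$.*

We work on the events of Lemmas 1 and 2. In the next three lemmas, the signal $z$ is any flat unit vector, $\bar x$ is any flat point, and $d\in\mathbb R^n$ is arbitrary.

**Lemma 3 (curvature).** *On the ball $\|x-z\|\le1/100$, we have $\frac32I\preceq\nabla^2F\preceq7I$ and $\nabla^2f\succeq I$. Moreover, $\|\varphi(\bar x)\|+\|\nabla\varphi(\bar x)\|\le C\varepsilon$, and*
$$\|\nabla^2f(\bar x+d)\|\le C+C\min\Big\{\Lambda N_6(d)^2,\ \frac{n^2}m\|d\|^2\Big\}. \tag{3}$$

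**Lemma 4 (the gradient controls the sixth moment).** *Let $D=\nabla f(\bar x+d)-\nabla f(\bar x)$. For all $g\in\mathbb R^n$,*
$$\langle D,d\rangle\ge\tfrac12N_4(d)^4-C\ell\|d\|^2,\qquad \langle D,g\rangle\le\tfrac32N_4(d)^3N_4(g)+C\ell\|d\|\|g\| . \tag{4}$$
*If $\|d\|\le R\varepsilon$ with $R\ge1$, then*
$$N_6(d)^3\le C\big(\gamma^{-1}\|D\|+R^3\ell^3\big). \tag{5}$$

For $d\ne0$, define $\rho(d)=N_4(d)^4/\|d\|^2$.

**Lemma 5 (escape).** *There is a constant $C_*$ with the following property. Let $D$ be as in Lemma 4, let $\|r\|\le G\|d\|$, and put $d^+=d-\eta(D+r)$. If $\rho(d)\ge C_*(\ell+\eta^{-1}+G)$, then $\|d^+\|\ge2\|d\|$ and $\rho(d^+)\ge\rho(d)$.*

We also use a standard fact. If $I\preceq\nabla^2f\preceq\eta^{-1}I$ on the segment $[x,x']$, then the average $J$ of the Hessian over this segment satisfies
$$\nabla f(x)-\nabla f(x')=J(x-x'),\qquad\|I-\eta J\|\le1-\eta. \tag{6}$$

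### 6.2 Step 2: introducing the reference sequence

Given $x^0\in\mathcal R$ and $\eta\le1/10$, define
$$\bar x^0=x^0,\qquad \bar g^t=\nabla F(\bar x^t),\qquad\bar x^{t+1}=\bar x^t-\eta\bar g^t .$$
Lemma 3 gives $\|\bar x^t-x^\star\|\le\delta$. Since
$$\nabla F(x)=(3\|x\|^2-1)x-2\langle x,x^\star\rangle x^\star,$$
we can write $\bar x^t=\alpha_tx^\star+\beta_t(x^0-x^\star)$, where $\beta_0=1$ and $\beta_{t+1}=[1-\eta(3\|\bar x^t\|^2-1)]\beta_t$. Thus $0\le\beta_t\le1$, and consequently $|\alpha_t|\le2$.

It follows that every $\bar x^t$ is flat, that $\|\bar g^t\|\le C$, and that $N_\infty(\bar g^t)\le C\sqrt\ell$. This holds however $x^0$ depends on the design. Letting $\eta\to0$ gives the same conclusions for the population flow.

### 6.3 Step 3: proof of Theorem 1(a) by induction

We track the differences of both positions and gradients:
$$d^t=x^t-\bar x^t,\qquad k^t=\nabla f(x^t)-\bar g^t .$$
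Note that $d^{t+1}=d^t-\eta k^t$. Choose $K_1\ge1$ such that $\|\varphi\|\le K_1\varepsilon$ at flat points. The induction hypotheses are
$$\|d^t\|\le K_1\varepsilon,\qquad\|k^t\|\le K_2\ell\varepsilon, \tag{7}$$
with $K_2\ge K_1$ chosen below. They hold at $t=0$. Assume that they hold at time $t$.

**Step 3(a): curvature on the next step.** We have $\nabla f(x^t)-\nabla f(\bar x^t)=k^t-\varphi(\bar x^t)$, so (5) gives $N_6(d^t)\le K_3\ell$ for some $K_3=K_3(K_1,K_2)$. By Lemma 2(a) and the bound on $\eta$,
$$N_6(\eta k^t)\le C\eta\sqrt n\,m^{-1/6}K_2\ell\varepsilon\le CK_2\eta\Lambda\ell^{5/2}\le\ell .$$
Also $\|\eta k^t\|\le\varepsilon$. Hence $x^\star$, $\bar x^t$, $x^t$ and $x^{t+1}$ all lie in the convex set
$$\big\{\bar x+d:\ \bar x\text{ flat},\ \|\bar x-x^\star\|\le\delta,\ \|d\|\le(K_1+1)\varepsilon,\ N_6(d)\le(K_3+1)\ell\big\}.$$
By Lemma 3, $I\preceq\nabla^2f\preceq\eta^{-1}I$ on this set when $c$ is small.

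**Step 3(b): positions.** Applying (6) on two segments gives
$$\|x^{t+1}-x^\star\|\le(1-\eta)\|x^t-x^\star\|,\qquad \|d^{t+1}\|\le(1-\eta)\|d^t\|+\eta\|\varphi(\bar x^t)\|\le K_1\varepsilon .$$

**Step 3(c): gradients.** Let $J$ be the average of $\nabla^2f$ on $[x^t,x^{t+1}]$, and let $\bar J$ be the average of $\nabla^2F$ on $[\bar x^t,\bar x^{t+1}]$. Then
$$k^{t+1}=(I-\eta J)k^t-\eta(J-\bar J)\bar g^t . \tag{8}$$
We may assume that $\nu:=\|k^{t+1}\|\ge\|k^t\|$, since otherwise there is nothing to prove.

The first inequality in (4) gives
$$N_4(d)^4\le C(\nu\varepsilon+\ell\varepsilon^2)$$
for $d=d^t$ and $d=d^{t+1}$, and hence for their convex combinations. Let $d$ be such a combination, and let $\bar x$ be the corresponding combination of $\bar x^t$ and $\bar x^{t+1}$. With entrywise products, Lemma 2(b) yields
$$\begin{aligned}\big\|[\nabla^2f(\bar x+d)-\nabla^2f(\bar x)]\bar g^t\big\|&\le6N_\infty(\bar g^t)\,\big|2(A\bar x)(Ad)+(Ad)^2\big|_2\\&\le C\ell\varepsilon+C\sqrt{\ell\varepsilon\nu}.\end{aligned}$$
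Since $\|\nabla\varphi(\bar x)\|\le C\varepsilon$, we obtain $\|(J-\bar J)\bar g^t\|\le C'\ell\varepsilon+\nu/2$. The constant $C'$ does not depend on $K_2$. Now (8) gives
$$\nu\le(1-\eta)\nu+\eta\big(C'\ell\varepsilon+\nu/2\big),$$
that is, $\nu\le2C'\ell\varepsilon$. Taking $K_2=\max\{K_1,2C'\}$ closes the induction.

The bounds on $N_6$ and on the Hessian follow from Step 3(a). The bound on $N_\infty$ follows from
$$N_\infty(d^t)\le\min\{m^{1/6}N_6(d^t),\ \sqrt{2n}\,\|d^t\|\}.$$
Letting $\eta\to0$ gives the statements for the flow. ∎

### 6.4 Proofs of Theorem 1(b) and (c)

By Lemma 1, there is a constant $\theta_0\in(0,1)$ such that $x^\star+\theta v\in\mathcal R$ and $N_\infty(\theta v)\le\sqrt\ell$ whenever $|\theta|\le\theta_0$. We use two observations.

First, $a_1=(a_1^\top x^\star)x^\star+\alpha e$ with $\alpha\ge\sqrt n/2$. Therefore any $d$ with $\|d\|\le\ell^2|e^\top d|$ satisfies
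$$|a_1^\top d|\ge\frac{\sqrt n}4|e^\top d|,\qquad \rho(d)\ge c\,\frac{n^2}m\,\frac{|e^\top d|^4}{\|d\|^2}. \tag{9}$$
Second, the coefficients of a cubic polynomial are bounded by a constant times its supremum on $[-\theta_0,\theta_0]$.

**Proof of (b).** The cubic $\theta\mapsto e^\top\nabla f(x^\star+\theta v)$ has linear coefficient $2e^\top Y(x^\star)v=2e^\top Hv\ge c\gamma$. So some $x^0=x^\star+\theta v\in\mathcal R$ has $|e^\top\nabla f(x^0)|\ge c\gamma$. On the other hand, $e^\top\nabla F(x^0)=0$.

With the reference sequence of Section 6.2, the vector $d^1=-\eta\varphi(x^0)$ thus obeys $|e^\top d^1|\ge c\eta\gamma$ and $\|d^1\|\le C\eta\varepsilon$. By (9),
$$\rho(d^1)\ge\frac{c\eta^2n^3}{m^2\ell^3}.$$
The recursion for $d^t$ has the form in Lemma 5, with $r=\varphi(\bar x^t)$. As long as $\|d^t\|\ge\|d^1\|$, we may take $G=C\ell^{3/2}/\eta$. The hypothesis of Lemma 5 holds at $t=1$ once $\eta^3\ge C\ell^{9/2}m^2/n^3$. It then holds at all later times, and $\|d^t\|$ at least doubles at each step. ∎

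**Proof of (c).** Take $\theta=\ell^{-3}$ and $x(0)=x^\star+\theta v$. Let $\bar x(t)$ be the population flow from this point, and put
$$q=\theta\,\nabla\varphi(x^\star)v=2\theta(Hv-v).$$
Then $\|q\|\le C\theta\varepsilon$, $e^\top q\ge c\theta\gamma$, and $|a_j^\top q|\le C\theta\sqrt\ell$ for $j\ge2$.

The cubic $s\mapsto\varphi(x^\star+sv)$ vanishes at $0$ and has coefficients of norm $O(\varepsilon)$. Hence $\|\varphi(x(0))-q\|\le C\theta^2\varepsilon$. Since $\|\bar x(t)-x(0)\|\le7\theta t$, Lemma 3 gives
$$\|\varphi(\bar x(t))-q\|\le C\theta^2\varepsilon,\qquad0\le t\le\theta .$$

Let $S=\max_{t\le\theta}|a_1^\top x(t)|$, and suppose that $S\le m^{1/6}\ell^{-2}$. Write $f=f_1+f_-$, where $f_1$ is the first summand in (1). Set $\hat x(t)=\bar x(t)-tq$ and $d=x-\hat x$. Then
$$\begin{aligned}-\dot d={}&[\nabla f_-(x)-\nabla f_-(\hat x)]+[\nabla f_-(\hat x)-\nabla f_-(\bar x)]\\&+[\nabla f_1(x)-\nabla f_1(\bar x)]+[\varphi(\bar x)-q].\end{aligned}$$
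We bound the first three brackets for $t\le\theta$.

- The first has inner product at least $-4\|d\|^2$ with $d$, since $\nabla^2f_-\succeq-Y(x^\star)\succeq-4I$ everywhere.
- The second has norm at most $C\ell\theta^2\varepsilon$. Indeed, on $[\bar x,\hat x]$ the inner products with $a_j$, $j\ge2$, are $O(\sqrt\ell)$, so $\|\nabla^2f_-\|\le C\ell$ there.
- The third has norm at most $C(S^3+\ell^{3/2})\sqrt n/m\le C\theta^2\gamma$.

Grönwall's inequality gives $\|d(\theta)\|\le C\ell\theta^3\varepsilon=C\ell^{-1/2}\theta^2\gamma$. Applying (9) to $x(\theta)-\bar x(\theta)=d(\theta)-\theta q$ shows that $S\ge c\theta^2\gamma\sqrt n-B\sqrt\ell$. Thus, in all cases,
$$S\ge\min\big\{m^{1/6}\ell^{-2},\ c\ell^{-6}n/\sqrt m-B\sqrt\ell\big\}.$$
This proves the coherence bound if $\Gamma\ge\ell^7$. Otherwise the bound follows from $N_\infty(x(0))\ge N_2(x(0))\ge1/2$.

Along the flow, $\|\nabla^2f(x)\|\ge\max\{1,\frac32\gamma^2N_\infty(x)^2-4\}$. Since $1+\gamma^2\Gamma^2\ge\Lambda/2$, the curvature bound follows. ∎

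### 6.5 Spectral initialization: proofs of Theorems 2 and 4

**Proof of Theorem 2.** For $z\in\mathcal S$, Lemma 2(c) and the Davis–Kahan and Weyl inequalities show that $d^0=x^0-z$ has norm at most $C\varepsilon$. On the ball of this radius around $z$, Lemma 3 gives $I\preceq\nabla^2f\preceq C(\Lambda\ell)^3I$. Part (a) follows from (6).

For (b), the cubic $\theta\mapsto e^\top Y(x^\star+\theta v)(x^\star+\theta v)$ has linear coefficient $3e^\top Hv\ge c\gamma$. So some $z=(x^\star+\theta v)/\sqrt{1+\theta^2}\in\mathcal S$ has $|e^\top Y(z)z|\ge c\gamma$.

Test the equation $Y(z)x^0=\lambda x^0$ against $e$. Since $e\perp z$ and $\bar Y(z)e=e$, we get
$$(\lambda-1)e^\top d^0=e^\top Y(z)z+O(\varepsilon^2).$$
Here $\lambda=3+o(1)$ and $\varepsilon^2=o(\gamma)$. Hence $|e^\top d^0|\ge c\gamma$, and (9) gives $\rho(d^0)\ge cn^3/(m^2\ell^3)$. For $\eta$ in the stated range, this exceeds $C_*(\ell+\eta^{-1})$. Iterate Lemma 5 with $\bar x=z$ and $r=0$. ∎

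**Proof of Theorem 4.** As the reference sequence, take the iterates $\bar x^t$ on the clean data. They are flat by Fact 1. Lemma 3 and (6) then give $\|\bar x^t-x^\star\|\le C\varepsilon(1-\eta)^t$.

Let $\sigma=\|\xi\|_\infty$, which is $o(1)$ in both parts, and put
$$E=\frac1m\sum_j\xi_j(a_j^\top x^\star)^2a_ja_j^\top .$$
Then $\|E\|\le\sigma\|Y(x^\star)\|\le4\sigma$. Let $f$ be the clean loss and $d^t=x^t-\bar x^t$. Eigenvector perturbation gives $\|d^0\|\le K\sigma$ for a constant $K\ge8$, and
$$d^{t+1}=d^t-\eta\big[\nabla f(\bar x^t+d^t)-\nabla f(\bar x^t)-Ex^t\big]. \tag{10}$$

Suppose that $\sigma\le c\sigma_*$ and $\|d^t\|\le K\sigma$. By (3), the curvature on $[\bar x^t,x^t]$ is at most $C+CK^2c^2\ell\le\eta^{-1}$. Thus $\|d^{t+1}\|\le(1-\eta)K\sigma+8\eta\sigma\le K\sigma$. This proves (a).

For (b), set $\xi_1=0$ and $\xi_j=\sigma\operatorname{sign}\big((a_j^\top x^\star)(a_j^\top e)\big)$ for $j\ge2$. With high probability,
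$$e^\top Ex^\star=\frac\sigma m\sum_{j\ge2}|a_j^\top x^\star|^3|a_j^\top e|\ge\sigma,$$
because, given $a_1$, the summands are i.i.d. with mean $4/\pi$ and bounded moments. Let $\lambda$ and $\lambda'$ be the clean and perturbed leading eigenvalues. The two eigenvector equations give
$$(\lambda I-Y(x^\star))d^0=Ex^0+(\lambda-\lambda')x^0 .$$
Testing against $e$ yields $2e^\top d^0=e^\top Ex^\star+O(\sigma\varepsilon+\sigma^2)$, so $e^\top d^0\ge\sigma/3$. By (9), $\rho(d^0)\ge cn^2\sigma^2/m$.

As long as $\|d^t\|\ge\|d^0\|$, we have $\|Ex^t\|\le C\|d^t\|$. If $\sigma/\sigma_*$ is a large enough constant, Lemma 5 therefore applies to (10) at every step. ∎

### 6.6 Warm-up: proof of Theorem 3

Write $d^t=x^t-z$, $g^t=\nabla f(x^t)$, $\alpha_t=\min\{1,(t+1)/L\}$ and $T_t=\sum_{s<t}\eta_s$. Comparison with an integral gives $T_t\ge t/L-1$, and $T_t\ge\alpha_t^3/24$ for $t\ge1$.

We show by induction that $I\preceq\nabla^2f\preceq\eta_t^{-1}I$ on the triangle with vertices $z,x^t,x^{t+1}$. Suppose this holds at all times $s<t$. By (6), $\|d^s\|$ and $\|g^s\|$ are nonincreasing up to time $t$. The usual inequalities for smooth convex functions give, for $s<t$,
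$$f(x^{s+1})\le f(x^s)-\tfrac12\eta_s\|g^s\|^2,$$
$$\|d^{s+1}\|^2\le\|d^s\|^2-\eta_s\langle g^s,d^s\rangle\le\|d^s\|^2-\eta_sf(x^s).$$
The first implies $f(x^s)\ge\frac12(T_t-T_s)\|g^t\|^2$. Substituting this into the second and summing gives $\|d^0\|^2\ge\frac14T_t^2\|g^t\|^2$. Hence, for $t\ge1$,
$$\|g^t\|\le CR\varepsilon/\alpha_t^3 .$$
This bound also holds at $t=0$, because (3) gives $\|g^0\|\le CR^2(\Lambda\ell)^3R\varepsilon\le CL^3R\varepsilon$.

Now (5) and Lemma 2(a) yield
$$N_6(d^t)\le\frac{CR\ell}{\alpha_t},\qquad N_6(\eta_tg^t)\le\frac{CR\Lambda\ell^{3/2}}{L\alpha_t}\le\frac C{\alpha_t},$$
with constants independent of $C_1\ge1$. By (3), the curvature on the new triangle is at most $CR^2\Lambda\ell^2/\alpha_t^2\le\eta_t^{-1}$.

Applying (6) on $[z,x^t]$ gives $\|d^{t+1}\|\le(1-\eta_t)\|d^t\|$. The triangle therefore lies in the ball where $\nabla^2f\succeq I$, which completes the induction. Finally, $\|d^t\|\le e^{-T_t}\|d^0\|$. ∎

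## 7 Analysis for matrix completion

Let $W_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}$ and $\langle U,V\rangle_W=\sum_{ij}W_{ij}U_{ij}V_{ij}$. We use Chernoff's bound and two standard estimates recorded in [1, Appendix D.2.2]. With high probability,
$$\max_i\sum_jW_{ij}\le2n,\qquad\|W-\mathbf 1\mathbf 1^\top\|\le C\sqrt{n/p},\qquad 0.9\|T\|_F^2\le\|T\|_W^2\le1.1\|T\|_F^2,$$
where the last bound holds for all $T=X^\star V^\top+VX^{\star\top}$. Set $K=100\mu^2r^2/\sigma_{\min}$.

### 7.1 Step 1: contraction while the rows are bounded

Suppose that $\operatorname{dist}(X)\le c$ and $\|X\|_{2,\infty}^2\le K\ell/n$. Write $X=X^\star O+\Delta$ with $O$ optimal. Then
$$Z:=XX^\top-M^\star=T+Q,\qquad T=X^\star O\Delta^\top+\Delta(X^\star O)^\top,\qquad Q=\Delta\Delta^\top .$$
Optimality makes $(X^\star O)^\top\Delta$ symmetric, so $\|T\|_F^2\ge2\sigma_{\min}\|\Delta\|_F^2$. Denoting rows by subscripts,
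$$\|Q\|_W^2\le\sum_{ij}W_{ij}\|\Delta_i\|^2\|\Delta_j\|^2\le\Big(c^2+\frac{CK\ell}{\sqrt{np}}\Big)\|\Delta\|_F^2\le\frac{\|T\|_W^2}{100}.$$
It follows that
$$\langle\nabla f(X),\Delta\rangle=\tfrac12\langle T+Q,T+2Q\rangle_W\ge\tfrac12\sigma_{\min}\|\Delta\|_F^2 .$$

The $i$th row of the gradient is $G_i=\sum_jW_{ij}Z_{ij}X_j$. By Cauchy–Schwarz,
$$\|G_i\|^2\le2K\ell\sum_jW_{ij}Z_{ij}^2 . \tag{11}$$
Summing over $i$ gives $\|\nabla f(X)\|_F^2\le CK\ell\|\Delta\|_F^2$. For $\eta\le c/\ell$, one gradient step therefore multiplies the distance by at most $1-\eta\sigma_{\min}/4$.

The Hessian quadratic form in a direction $V$ is $\frac12\|XV^\top+VX^\top\|_W^2+\langle Z,VV^\top\rangle_W$. Its absolute value is at most $(CK\ell/n)\sum_{ij}W_{ij}\|V_i\|^2\le C\ell\|V\|_F^2$.

### 7.2 Step 2: squared row norms grow at most linearly

Assume $2K\ell\eta\le1$. Using (11) and $\langle X_i,X_j\rangle=Z_{ij}+M^\star_{ij}$, we get
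$$\begin{aligned}\|X_i-\eta G_i\|^2&\le\|X_i\|^2-\eta\sum_jW_{ij}\big(Z_{ij}^2+2Z_{ij}M_{ij}^\star\big)\\&\le\|X_i\|^2+\eta\sum_jW_{ij}(M^\star_{ij})^2\le\|X_i\|^2+\frac{2\eta\mu^2r^2}n .\end{aligned}$$
By induction, $\|X^t\|_{2,\infty}^2\le K\ell/(4n)$ up to time $t_0=\lceil8\ell/(\eta\sigma_{\min})\rceil$. Step 1 then gives $\operatorname{dist}(X^{t_0})\le n^{-2}$.

As long as Step 1 continues to apply, the total length of the subsequent steps is at most $C\sqrt\ell\,n^{-2}\le n^{-1/2}$. A second induction shows that $\|X^t\|^2_{2,\infty}\le K\ell/n$ for all $t$. This proves Theorem 5. ∎

## 8 Analysis for blind deconvolution

Put $u_j(z)=\sqrt m\,b_j^{\mathsf H}h$, $s_j(z)=x^{\mathsf H}a_j$ and $Y_j=u_j(z^\star)s_j(z^\star)$. Then
$$f=\sum_jf_j,\qquad f_j=\frac1{2m}|u_js_j-Y_j|^2 .$$
Let $f_-=f-f_1$. The Fourier vectors satisfy $\sum_jb_jb_j^{\mathsf H}=I$, $\|b_j\|=\gamma$, and $\sum_j|b_l^{\mathsf H}b_j|\le4\log m$ for every $l$ [1, Appendix D.3.2].

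With high probability, $n/2\le\|a_j\|^2\le2n$ and $|s_j(z^\star)|\le C\sqrt\ell$ for all $j$, and
$$\frac1m\sum_j\big(|u_j(d)|^2+|s_j(d)|^2\big)\le4\|d\|^2\qquad\text{for all }d. \tag{12}$$

### 8.1 Step 1: a one-sided comparison

Call $\hat z$ *tame* if $|u_j(\hat z)|,|s_j(\hat z)|\le C\sqrt\ell$ for all $j\ge2$. Tame points form a convex set, on which $\|\nabla^2f_-\|\le C\ell$ by (12). We claim that for tame $\hat z$ and *arbitrary* $d$,
$$\langle\nabla f_-(\hat z+d)-\nabla f_-(\hat z),d\rangle\ge-C\ell\|d\|^2 . \tag{13}$$
To see this, fix $j\ge2$ and put
$$\lambda=s_j(\hat z)u_j(d)+u_j(\hat z)s_j(d),\qquad \pi=u_j(d)s_j(d),\qquad r=u_j(\hat z)s_j(\hat z)-Y_j .$$
The $j$th term on the left of (13), multiplied by $m$, equals
$$\operatorname{Re}\big[\overline{(\lambda+\pi)}(\lambda+2\pi)\big]+2\operatorname{Re}[\bar r\pi]\ge-\tfrac18|\lambda|^2-2|r||\pi| .$$
This is at least $-C\ell(|u_j(d)|^2+|s_j(d)|^2)$. Summing and using (12) proves (13).

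### 8.2 Step 2: introducing the reference path

Take $v$ from Lemma 1, and let $x^0=\sqrt{1-\theta^2}\,x^\star+\theta v$. Then $\|x^0-x^\star\|\le2\theta$ and $|a_j^{\mathsf H}(x^0-x^\star)|\le C\theta\sqrt\ell$. Since $\theta\le\ell^{-7}$, the point $z^0=(h^\star,x^0)$ lies in the RIC.

Define $q=(q_h,q_x)$ by $q_x=\theta Hv$ and
$$q_h=\nabla_hf_-(z^0)=\sum_{j\ge2}b_j\,(b_j^{\mathsf H}h^\star)\,\big((x^0-x^\star)^{\mathsf H}a_j\big)\,(a_j^{\mathsf H}x^0).$$
Since $\nabla_xf_-(z^0)=H(x^0-x^\star)$, we have $\|\nabla f_-(z^0)-q\|\le C\theta^2$. The Fourier estimates and Lemma 1 give
$$\|q\|\le C\theta\sqrt\ell,\qquad\max_j|u_j(q)|\le C\theta\ell^2\le1,\qquad\max_{j\ge2}|s_j(q)|\le1 .$$
Decomposing $a_1$ along $x^\star$ and $e$ shows that $\Phi:=|s_1(q)|$ satisfies
$$c\theta\gamma\sqrt n\le\Phi\le C\theta\sqrt n .$$

Let $\Pi$ remove the $b_1$-component of $h$ and leave $x$ unchanged. It moves a point $z$ by $|u_1(z)|/\sqrt n$, and changes each $u_j(z)$ by at most $|u_1(z)|$. Our reference path is
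$$\hat z(t)=\Pi(z^0-tq),\qquad0\le t\le\theta .$$
It is tame, and $u_1(\hat z)=0$. Since $n^{-1/2}\le\theta^2$,
$$\|\nabla f_-(\hat z)-\Pi q\|\le C\ell\big(\theta\|q\|+n^{-1/2}\big)+C\theta^2\le C\ell^{3/2}\theta^2 . \tag{14}$$

### 8.3 Step 3: the flow follows the reference path

Let $d=z-\hat z$, so that $\|d(0)\|\le\mu/\sqrt n$. We show by a continuity argument that
$$\sqrt n\,\|d(t)\|\le\ell+t\Phi/10,\qquad0\le t\le\theta. \tag{15}$$
Suppose that (15) holds up to time $t$. Write $u=u_1(z)$, $s=s_1(z)$ and $\hat s=s_1(\hat z)$. Because $u_1(\hat z)=0$,
$$m\langle\nabla f_1(z),d\rangle=\operatorname{Re}\big[\overline{(us-Y_1)}\,(2us-u\hat s)\big]. \tag{16}$$
There are two cases.

- If $|\hat s|\le\frac32|s|$, then (16) is at least $\frac12|us|^2-\frac72|Y_1||us|\ge-C\ell$.
- Otherwise $|\hat s|\le3|s-\hat s|\le5\sqrt n\|d\|$. Together with $|\hat s|\ge t\Phi-C\sqrt\ell$ and (15), this forces $t\Phi\le12\ell$, and hence $\sqrt n\|d\|\le3\ell$. Since $|u|\le\sqrt n\|d\|$, all of $u,s,\hat s$ are $O(\ell)$. So (16) is at least $-C\ell^4$.

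Combining these bounds with (13) and (14) gives
$$\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2\le C\ell\|d\|^2+C\ell^{3/2}\theta^2\|d\|+\frac{C\ell^4}m .$$
Integrate, take the supremum over earlier times, and use $\ell\theta=o(1)$. This yields
$$\sqrt n\,\|d(t)\|\le C+C\ell^{3/2}\theta^2\sqrt n\,t+C\ell^2\gamma\le C+C\ell^{-1/2}t\Phi .$$
The right side is strictly smaller than that of (15), so (15) holds throughout $[0,\theta]$.

Finally, $\theta\Phi\ge c\gamma^3\sqrt n/\ell^4\ge cn^{1/8}/\ell^4$. Therefore
$$|s_1(z(\theta))|\ge\theta\Phi-C\sqrt\ell-\sqrt2\,(\ell+\theta\Phi/10)\ge\theta\Phi/2 .$$
The second derivative of $f$ in the unit direction $(b_1/\gamma,0)$ is at least $\gamma^2|s_1|^2$, which gives the curvature bound. The bound $\|z(\theta)-z^\star\|\le C\theta$ follows from (15) and the definition of $\hat z$. This proves Theorem 6. ∎

## 9 Discussions

From the spectral start, the three problems of [1] look alike. From the worst start, they differ in how the loss resists a growing coordinate. In matrix completion, each row obeys its own growth inequality. In phase retrieval, a cubic force stops the growth at $m^{1/6}$. In blind deconvolution, the coordinate $a_1^{\mathsf H}x$ enters the first sample only through its product with $b_1^{\mathsf H}h$, and the second factor can shrink at almost no cost. Several questions remain open.

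- *Varying step sizes.* Our divergence results concern constant steps. We do not know whether some schedule, line search or momentum beats the $n^{1/3}$ of Theorem 3.
- *Convergence in blind deconvolution.* Theorem 6 shows that incoherence is lost. It does not decide whether the flow still converges to the truth from the whole RIC.
- *Logarithmic factors.* Apart from the threshold in Theorem 4, we have not tried to make these sharp.

## References

[1] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. *Found. Comput. Math.*, 2020. arXiv:1711.10467.

[2] E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inf. Theory*, 2015.

[3] Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Comm. Pure Appl. Math.*, 2017.

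[4] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.

[5] H. Zhang, Y. Zhou, Y. Liang, Y. Chi. A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *JMLR*, 2017.

[6] T. Fougereux, C. Josz, X. Li. Global convergence of gradient descent for phase retrieval. arXiv:2410.09990.

[7] R. Sun, Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.

[8] Y. Chen, M. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.

[9] Q. Zheng, J. Lafferty. Convergence analysis for rectangular matrix completion using Burer–Monteiro factorization and gradient descent. arXiv:1605.07051.

[10] J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116.

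[11] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

[12] X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. arXiv:1606.04933.

[13] Y. Chen, J. Fan, B. Wang, Y. Yan. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. arXiv:2008.01724.

[14] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

[15] Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854.

[16] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

[17] Y. Liu, Y. Ge, R. Pan, K. An, T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.

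[18] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[19] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[20] D. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

In the real case, $\|H\|\le\|Y(x^\star)\|\le C$ by Lemma 2(c). In the complex case, $\omega_j\le\mu^2$ gives $\|H\|\le C$. Let $c_j=a_j^{\mathsf H}e$. With high probability, $\omega_j\le C\ell$, $|c_j|\le C\sqrt\ell$ and $\|a_j\|^2\le2n$ for all $j\ge2$.

Condition on $a_1$ and on all the numbers $a_j^{\mathsf H}x^\star$ and $c_j$. Then
$$w:=PHe=\frac1m\sum_{j\ge2}\omega_jc_jPa_j$$
is a centered Gaussian vector with covariance $m^{-2}\big(\sum_{j\ge2}\omega_j^2|c_j|^2\big)P$. Given $a_1$, the terms $\omega_j^2|c_j|^2$ are independent with bounded moments, and their means have an average of order one. Their sum is thus of order $m$ with high probability. Hence $c\gamma\le\|w\|\le C\gamma$.

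Clearly $e^{\mathsf H}Hv=\|w\|$ and $a_1^{\mathsf H}v=0$.

For $j\ge2$, let $H_j$ be $H$ with its $j$th summand removed, and let $w_j=PH_je$. Then
$$\|w-w_j\|\le C\ell^{3/2}\sqrt n/m=C\varepsilon\gamma/\sqrt n .$$
For $Q\in\{I,H_j\}$, the vector $Qw_j$ is independent of $a_j$. So with high probability, for all $j\ge2$,
$$|a_j^{\mathsf H}Qw|\le C\sqrt\ell\,\|w_j\|+C\sqrt n\,\|w-w_j\|\le C\gamma\sqrt\ell .$$
Divide by $\|w\|$. It remains to note that $|a_j^{\mathsf H}(H-H_j)v|\le C\ell\gamma^2|a_j^{\mathsf H}v|\le C\sqrt\ell$. ∎

### A.2 Proof of Lemma 2

For $p\ge2$, Chevet's inequality gives $\mathbb E\sup_{\|x\|\le1}\|Ax\|_p\le\sqrt n+C_pm^{1/p}$. This supremum is a 1-Lipschitz function of $A$, so Gaussian concentration gives the bound on $N_p$. The other claims in (a), and the upper bound in (b), are standard Gaussian estimates.

Theorem 1 of [19] states that an $n\times m$ standard Gaussian matrix $X$ satisfies
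$$\|X\zeta\|\ge\tfrac14\sqrt n\,\|\zeta\|_2-9\sqrt{\log m}\,\|\zeta\|_1\qquad\text{for all }\zeta\in\mathbb R^m,$$
with probability at least $1-Ce^{-cn}$. Taking $X=A^\top$ proves (b).

For (c), define
$$Y^\flat(x)=\frac1m\sum_j\min\{(a_j^\top x)^2,B^2\ell\}\,a_ja_j^\top .$$
Fix $x$ with $\|x\|\le2$ and a unit vector $w$. Then $w^\top Y^\flat(x)w$ is an average of i.i.d. variables of subexponential norm $O(\ell)$. By Bernstein's inequality, it is within $C\ell\sqrt{n\ell/m}=C\varepsilon$ of its mean, except with probability $e^{-10n\ell}$. Since $B\ge10$, we also have $\|\mathbb EY^\flat(x)-\bar Y(x)\|\le n^{-2}$.

Take a union bound over an $n^{-5}$-net for $x$ and a $1/4$-net for $w$. On the event in (a), both $Y^\flat$ and $\bar Y$ are $O(n)$-Lipschitz on the ball of radius 2. Hence $\|Y^\flat-\bar Y\|\le C\varepsilon$ on this ball. Finally, $Y\succeq Y^\flat$, with equality at flat points. ∎

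### A.3 Proof of Lemma 3

We have $\nabla^2F(z)=2I+4zz^\top$. For $\|x-z\|\le1/100$, we have $3\|\bar Y(x)-\bar Y(z)\|\le1/5$. Together with Lemma 2(c), this gives every claim except (3).

For (3), note that $Y(\bar x+d)\preceq2Y(\bar x)+2Y(d)$. For a unit vector $w$, Hölder's inequality gives
$$w^\top Y(d)w\le\min\{N_6(d)^2N_3(w)^2,\ N_4(d)^2N_4(w)^2\}.$$
Now apply Lemma 2(a) and $m\le n^2$. ∎

### A.4 Proof of Lemma 4

Put $u=A\bar x$ and $w=Ad$. Then $D=m^{-1}A^\top\zeta$, where
$$\zeta_j=w_j^3+3u_jw_j^2+(3u_j^2-y_j)w_j .$$
Since $u_j^2$ and $y_j$ are $O(\ell)$,
$$|\zeta_j-w_j^3|\le\tfrac12|w_j|^3+C\ell|w_j| .$$
Both inequalities in (4) follow from this bound and Hölder's inequality.

Let $Z=N_6(d)^3$. The same bound, together with the interpolation $N_3^3\le N_2^{3/2}N_6^{3/2}$, gives
$$Z\le2|\zeta|_2+C\ell\|d\|,\qquad|\zeta|_1\le C\|d\|^{3/2}Z^{1/2}+C\ell\|d\| .$$
By Lemma 2(b), $|\zeta|_2\le C\gamma^{-1}(\|D\|+\sqrt\ell\,|\zeta|_1)$. Combine these three inequalities and absorb the term containing $Z^{1/2}$ to get
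$$Z\le C\gamma^{-1}\big(\|D\|+\ell^{3/2}\|d\|\big)+C\ell\gamma^{-2}\|d\|^3 .$$
Since $\varepsilon/\gamma=\ell^{3/2}$ and $\ell\varepsilon\le1$, this implies (5). ∎

### A.5 Proof of Lemma 5

Write $g=D+r$, $N=N_4(d)$ and $\rho=\rho(d)$. For large $C_*$, we have $C\ell+G\le\rho/8$. The first inequality in (4) gives $\langle g,d\rangle\ge\rho\|d\|^2/4$, so $\|g\|\ge\rho\|d\|/4$. The second then gives
$$\|g\|^2\le\tfrac32N^3N_4(g)+\tfrac12\|g\|^2 .$$
Let $\tau=\eta\|g\|/\|d\|$, so that $\tau\ge\eta\rho/4\ge C_*/4$. We obtain
$$N_4(\eta g)\ge\frac{\eta\|g\|^2}{3N^3}\ge\frac{\tau N}{12}.$$
For $\tau\ge24$, the triangle inequality yields
$$N_4(d^+)\ge\frac{\tau N}{24},\qquad(\tau-1)\|d\|\le\|d^+\|\le2\tau\|d\| .$$
Thus $\|d^+\|\ge2\|d\|$, and $\rho(d^+)\ge\tau^2\rho/(4\cdot24^4)\ge\rho$ when $C_*$ is large enough. ∎
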